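# How much can covariance tests of MCAR be improved? Sharp average-efficiency bounds for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksić (2025) tests whether data are missing completely at random (MCAR) by combining the covariances between partially observed variables and response indicators. We determine how much local information this test can lose. The data are Gaussian, entries are observed independently with probability $\theta$ under the null, and under the alternative one incomplete variable drives the missingness of another through a logistic model. Efficiency is the ratio of noncentrality to Fisher information, both averaged over the driving variable. If the affected variable is independent of the others, the efficiency is at least $1/(2-\theta)>1/2$ for every dimension and nonsingular covariance matrix, and this is sharp. Without that independence the bound holds, for enough variables, with an explicit correction that vanishes as their number grows. For an independent affected variable and no complete columns, we also treat all tests that examine a bounded number of columns at a time. Their best guaranteed efficiency, over all $\theta$, tends to exactly $1-1/e$ as that number increases.

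## 1 Introduction

Many procedures for incomplete data are justified only under MCAR, so the power with which this assumption can be checked matters. A test that compares missingness patterns uses whole rows, but it has exponentially many patterns to compare. A test built from pairs of columns avoids this difficulty and discards information in doing so. Simulations can rank two such tests, but they cannot show how far either is from the best one.

### 1.1 Aim and structure

Aleksić (2025) extended a covariance-based test to the case where missingness is driven by a variable that is itself incomplete. His simulations favour it over the test of Little (1988). He suggests transformed variables and other measures of dependence as routes to further improvement. We bound the gain in local power available from these changes, or from any others, in the Gaussian model of Section 2.

Subsection 1.3 recalls the test. Section 2 compares it with the power envelope of all tests and gives an example that attains the bound. Section 3 treats tests that examine several columns at a time. Section 4 lists what remains open, and Appendix A contains the proofs.

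### 1.2 Tests of MCAR and their power

Little (1988) compared means across missingness patterns under normality. Aleksić (2024) used covariances between complete variables and response indicators, and Aleksić (2025) added the incomplete variables. These two papers derive null distributions and study power by simulation.

Berrett and Samworth (2023) characterized the detectable alternatives through compatibility and obtained minimax rates for discrete data. Bordino and Berrett (2025) obtained rates for the compatibility of covariance matrices under particular families of patterns. Their guarantees depend on the sample size within each pattern and do not give efficiency constants.

Our bounds are in the spirit of Hodges and Lehmann (1956). The nearest such result that we know for missing data is due to Alcorta (2026). He finds the least efficiency of the Gaussian maximum likelihood estimator of a mean under monotone dropout. That loss comes from non-normality, whereas ours occurs for normal data.

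The closest technical work concerns prediction. Le Morvan et al. (2020a) wrote the Gaussian Bayes predictor as a polynomial in the response indicators. Le Morvan et al. (2020b) approximated it by a Neumann series, with an error that depends on the smallest eigenvalue of the covariance matrix. Ayme et al. (2023) showed that regression on zero-imputed data is ridge regression, and we use their identity. They compare with complete data, while we compare with the best use of the incomplete data, uniformly over covariance matrices.

### 1.3 The covariance test

Let $X^{(1)},\dots,X^{(p)}$ be complete, and let $Y^{(1)},\dots,Y^{(q)}$ have response indicators $R^{(1)},\dots,R^{(q)}$. Let $O_1,\dots,O_n$ be the observed rows, including the indicators.

Take any variable $Z$, with indicator $R$ (identically 1 if $Z$ is complete) and available-case mean $\hat\mu$. Pair it with the indicator $R^{(v)}$ of another column, and put
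$$\hat T_n=\frac1{n-1}\sum_{i=1}^n (Z_i-\hat\mu)R_iR_i^{(v)}.$$
Under MCAR with finite fourth moments, Aleksić (2025, proof of Theorem 2) shows that
$$\sqrt n\,\hat T_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(O_i)+o_P(1),\qquad \psi=(Z-\mathbf EZ)\,R\,\big(R^{(v)}-\mathbf E(R^{(v)}\mid R=1)\big).\tag{1}$$
His statistic $A_n''$ is the Wald statistic of these $pq+q(q-1)$ quantities, formed with a consistent estimate of their limiting covariance matrix.

## 2 Efficiency of the covariance test

Put $q=d+1$ with $d\ge1$. The data are multivariate normal with a nonsingular covariance matrix, and we may take them to be standardized. Under the null law $\mathbf P_0$, the indicators have mean $\theta\in(0,1)$ and are independent of each other and of the data.

We call $Y^{(q)}$ the *target*. It is *isolated* if it is independent of all the other variables. Under the alternative, a *control* $Y^{(u)}$ with $u\le d$ governs its missingness:
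$$\operatorname{logit}\mathbf P\big(R^{(q)}=1\mid X,Y,R^{(1)},\dots,R^{(d)}\big)=\operatorname{logit}\theta+\frac{h\,f(Y^{(u)})}{\sqrt{n\theta(1-\theta)}}.\tag{2}$$
Everything else is unchanged. Here $\mathbf Ef(Y^{(u)})=0$ and $\mathbf Ef(Y^{(u)})^2=1$, and we write $\rho=\mathbf E[Y^{(u)}f(Y^{(u)})]$.

This is a local version of the scenarios with an incomplete control in Aleksić (2025). The logistic model $f(y)=y$ has $\rho=1$. A split at the median has $\rho^2=2/\pi$, and a function linear in the population rank has $\rho^2=3/\pi$.

The linear combinations of the variables form a Euclidean space, with covariance as inner product. Let $x_u$ denote $Y^{(u)}$ as a unit vector of this space, and let $V_0$ be the span of the complete variables. Let $P$ be the random orthogonal projection onto the span of the observed variables, and put $\xi=(R^{(q)}-\theta)/\sqrt{\theta(1-\theta)}$. With expectations over the indicators, define
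$$J_u=\mathbf E\big[\xi^2|Px_u|^2\big],\qquad G_u=1-\min_{y\in V_0,\ b\in\mathbb R^d}\mathbf E\Big|x_u-y-\sum_{w=1}^d b_wR^{(w)}x_w\Big|^2.$$

The first lemma, proved in Subsection A.1, relates these quantities to power. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Lemma 1.** *Let $\mathcal I_u$ be the Fisher information at zero, in one observed row, for the parameter $h/\sqrt n$ in (2).*

*(a) Every test of asymptotic level $\alpha$ at $\mathbf P_0$ has asymptotic power at most $\Phi(|h|\sqrt{\mathcal I_u}-z_\alpha)$ under (2). Moreover $\mathcal I_u\le J_u$, with equality if $f(y)=y$.*

*(b) Under (2), $A_n''$ converges to the $\chi^2_{pq+q(q-1)}$ law with noncentrality $h^2\lambda_u$, where $\lambda_u\ge\rho^2G_u$. Equality holds if the target is isolated.*

Part (a) covers tests that know the covariance matrix, the control and $f$. The ratio $\lambda_u/\mathcal I_u$ is the limit, as $\alpha\to0$, of the Pitman efficiency of $A_n''$ relative to this envelope. Indeed, a fixed power requires $h^2\lambda_u\sim2\log(1/\alpha)$ for the test and $h^2\mathcal I_u\sim2\log(1/\alpha)$ for the envelope. At a fixed level the degrees of freedom carry a further cost, which this ratio does not measure.

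A bar will denote the average over $u=1,\dots,d$. We call $\bar\lambda/\bar{\mathcal I}$ the *average efficiency*. The next two theorems are proved in Subsections A.2 and A.3.

**Theorem 1.** *Let $\delta=0$ if the target is isolated, and $\delta=(1-\theta)^2/(\theta d)$ otherwise. Suppose that $\delta\le\theta$, which always holds when $\theta\ge1/2$. Then, for every $p\ge0$ and every nonsingular covariance matrix,*
$$\frac{\bar\lambda}{\bar{\mathcal I}}\ \ge\ \frac{\rho^2}{2-\theta+\delta}\ \ge\ \frac{\rho^2}{2}.$$

**Theorem 2.** *For every $\theta$, $f$ and $\varepsilon>0$, there are a dimension $d$ and a nonsingular covariance matrix, with $p=0$ and an isolated target, such that for every $u\le d$,*
$$\mathcal I_u\ge1-\varepsilon,\qquad \lambda_u\le\frac{\rho^2}{2-\theta}+\varepsilon.$$

The example is a random trigonometric polynomial, recorded with a little noise at $d$ equally spaced times. It has slightly fewer coefficients than a typical row has observed entries. Interpolation therefore recovers a missing control almost exactly, while fixed weights cannot.

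**Remark 1.** Both averaging and normality are needed. Let $f(y)=y$. For any standardized data with finite fourth moments and a nonsingular covariance matrix, $\mathcal I_u\le1$, and the single component $Y^{(u)}R^{(u)}\xi$ gives $\lambda_u\ge\theta$. If either assumption is dropped, this bound $\theta$ is the best possible. To see this, take $p=0$ and an isolated target.

- For a single control, let $a$ be a unit vector orthogonal to $x_1$. Add $m$ copies of $a$ and $m$ copies of $\sqrt{1-\varepsilon^2}\,a+\varepsilon x_1$. Then $J_1\ge1-2(1-\theta)^m$, while $G_1\to\theta$ as $\varepsilon\to0$. Fact (F4) in Appendix A removes the singularity.
- For non-normal data, take the $2^m-1$ nonempty products of $m$ independent random signs. They are uncorrelated, so every $\lambda_u$ equals $\theta$. Each is the product of two others in $2^{m-1}-1$ disjoint ways, so $\mathcal I_u\to1$ as $m\to\infty$.

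**Remark 2.** The indicators $R^{(1)},\dots,R^{(d)}$ may be dependent, provided that all patterns have positive probability and that they remain independent of $R^{(q)}$ under $\mathbf P_0$. Let $\kappa$ be the largest eigenvalue of their correlation matrix. If $\kappa(1-\theta+\delta)\le1$, then Theorem 1 holds with denominator $1+\kappa(1-\theta+\delta)$. This is shown at the end of Subsection A.2.

## 3 Tests of higher order

We now ask how much of the loss can be recovered by richer statistics on small groups of columns. Throughout this section, $p=0$, the target is isolated and $f(y)=y$.

A sequence of tests $\varphi_n$ has *order $k$* if, for every $\varepsilon>0$, there are a finite vector $\boldsymbol\psi$ of centered square-integrable functions and a continuous $[0,1]$-valued function $H$ such that
$$\limsup_{n\to\infty}\mathbf E_0\Big|\varphi_n-H\Big(n^{-1/2}\sum_{i=1}^n\boldsymbol\psi(O_i)\Big)\Big|\le\varepsilon,$$
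where each coordinate of $\boldsymbol\psi$ depends on the observed values and indicators of at most $k+1$ columns.

By (1), the $A_n''$-based test has order 1. This remains true if each variable is first transformed, as long as the fourth moments stay finite. The approximation in the definition also admits statistics with infinite spectral expansions, such as degenerate $U$-statistics.

For $T\subseteq\{1,\dots,d\}$, put $R_T=\prod_{w\in T}R^{(w)}$ and $V_T=\operatorname{span}\{x_w:w\in T\}$. Define
$$\mathcal L_k=\Big\{\sum_{1\le|T|\le k}R_T\,y_T:\ y_T\in V_T\Big\},\qquad G_{k,u}=1-\min_{F\in\mathcal L_k}\mathbf E|x_u-F|^2.$$
For each pair $w\in T$ with $|T|\le k$, form $\hat T_n$ with $Z=Y^{(w)}$, $R=R_T$ and $v=q$. Let $A_{n,k}$ be the Wald statistic of all these quantities. The following lemma is proved in Subsection A.4.

**Lemma 2.** *(a) A test of order $k$ and asymptotic level $\alpha$ has asymptotic power at most $\Phi(|h|\sqrt{G_{k,u}}-z_\alpha)$ under (2).*

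*(b) The statistic $A_{n,k}$ has a central chi-squared limit under every MCAR law with finite fourth moments, a nonsingular covariance matrix and positive pattern probabilities. Under (2) its noncentrality is $h^2G_{k,u}$.*

*(c) We have $G_{1,u}=\lambda_u$, and $G_{k,u}=J_u=\mathcal I_u$ for $k\ge d$.*

In this model, therefore, no transformation and no other pairwise statistic of order 1 can increase the noncentrality of $A_n''$. On the other hand, the full information in Theorem 2 is available to a valid MCAR test.

**Remark 3.** The gain does not require many degrees of freedom. Only $d$ linear combinations of the components of $A_{n,k}$ matter, namely those corresponding to the projections of $x_1,\dots,x_d$ onto $\mathcal L_k$. Their coefficients are continuous functions of $\theta$ and the covariance matrix, so they can be estimated.

The best average efficiency that order $k$ can guarantee is
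$$\operatorname{eff}_k(\theta)=\inf\ \bar G_k/\bar J,$$
where the infimum is over all dimensions and nonsingular covariance matrices. Theorems 1 and 2 give $\operatorname{eff}_1(\theta)=1/(2-\theta)$. Lemma 2(c) might suggest that $\operatorname{eff}_k(\theta)\to1$ as $k\to\infty$, but this is false.

To study the limit, we pass through ridge regression within each pattern. Let $S=\{w\le d:R^{(w)}=1\}$ and, for $\mu>0$, put
$$K_S=\sum_{w\in S}x_wx_w^\top,\qquad M_S=(I+K_S/\mu)^{-1},\qquad \gamma_u=1-\mathbf E\,x_u^\top M_Sx_u.$$
Also write $\tau=-\log(1-\theta)$. The next two lemmas hold for every dimension and nonsingular covariance matrix. Their proofs are in Subsections A.5 and A.6.

**Lemma 3.** *For all $k\ge1$ and $\mu>0$, we have $G_{k,u}\ge\gamma_u/(1+1/(k\mu))$.*

**Lemma 4.** *There is an absolute constant $c_0$ such that, if $\Lambda=\log(1+1/\mu)\ge2$, then*
$$\bar\gamma\ge\Big(1-\frac{\theta}{e\tau}-c_0\frac{\log\Lambda}{\Lambda}\Big)\bar J.$$

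Combining them with a construction gives the main result of this section, proved in Subsection A.7.

**Theorem 3.** *There is a sequence $\varepsilon_k=O(\log\log k/\log k)$, not depending on $\theta$, such that for every $k\ge1$ and every integer $m$ with $1\le m\le1/\theta$,*
$$1-\frac{\theta}{e\tau}-\varepsilon_k\ \le\ \operatorname{eff}_k(\theta)\ \le\ 1-m\theta(1-\theta)^m.$$

**Corollary 1.** *If $\theta=1-e^{-1/m}$ for an integer $m\ge1$, then $\lim_k\operatorname{eff}_k(\theta)=1-m\theta/e$. Moreover,*
$$\inf_\theta\operatorname{eff}_1(\theta)=\frac12,\qquad \lim_{k\to\infty}\ \inf_\theta\operatorname{eff}_k(\theta)=1-\frac1e.$$

Table 1 evaluates the bounds. Its middle row also uses $\operatorname{eff}_k\ge\operatorname{eff}_1$. With 30% of the entries missing, for example, no fixed order raises the guarantee from 0.769 to more than 0.790.

| $\theta$ | 0.9 | 0.7 | 0.5 | 0.3 | 0.1 | $\to0$ |
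|---|---|---|---|---|---|---|
| $A_n''$, exact | 0.909 | 0.769 | 0.667 | 0.588 | 0.526 | 0.500 |
| $k\to\infty$, lower bound | 0.909 | 0.786 | 0.735 | 0.691 | 0.651 | 0.632 |
| Every $k$, upper bound | 0.910 | 0.790 | 0.750 | 0.691 | 0.651 | 0.632 |

*Table 1. Guaranteed average efficiency, rounded to three decimals.*

## 4 Conclusion and outlook

In the Gaussian logistic model with an isolated target, no test has more than $2-\theta$ times the average local information of the covariance test, and this factor is approached. Without complete columns, examining boundedly many columns at a time raises the guarantee over all missingness rates from $1/2$ towards $1-1/e$, and no further. A better guarantee requires statistics whose order grows with the dimension, such as those based on regression imputation from the whole row.

We have not found $\lim_k\operatorname{eff}_k(\theta)$ exactly for values of $\theta$ outside the sequence in Corollary 1. Our constants are uniform in the dimension, but the power statements let $n\to\infty$ with the dimension fixed. A target whose indicator depends on the other indicators under the null is also not covered.

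## References

Alcorta, P. (2026). Generalized variance and optimal prediction. arXiv:2612.20676.

Aleksić, D. (2024). A novel test of missing completely at random: U-statistics-based approach. *Statistics*. doi:10.1080/02331888.2024.2386361.

Aleksić, D. G. (2025). Testing MCAR via covariances: Extending the U-statistic framework to partially observed variables. arXiv:2501.05596.

Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2023). Naive imputation implicitly regularizes high-dimensional linear models. arXiv:2301.13585.

Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility. *Ann. Statist.* 51, 2170–2193.

Bordino, A. and Berrett, T. B. (2025). Tests of missing completely at random based on sample covariance matrices. *Ann. Statist.* 53, 2204–2229.

Brown, L. G. and Kosaki, H. (1990). Jensen's inequality in semi-finite von Neumann algebras. *J. Operator Theory* 23, 3–19.

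Chen, Y., Epperly, E. N., Tropp, J. A. and Webber, R. J. (2022). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27, 324–335.

Le Morvan, M., Prost, N., Josse, J., Scornet, E. and Varoquaux, G. (2020a). Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658.

Le Morvan, M., Josse, J., Moreau, T., Scornet, E. and Varoquaux, G. (2020b). NeuMiss networks: differentiable programming for supervised learning with missing values. arXiv:2007.01627.

Little, R. J. A. (1988). A test of missing completely at random for multivariate data with missing values. *J. Amer. Statist. Assoc.* 83, 1198–1202.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

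## A Proofs

We use three standard facts about a one-parameter model that is differentiable in quadratic mean at 0, with score $\dot\ell$ (van der Vaart, 1998, Chapters 6, 7 and 15, and Section 25.5).

**(F1)** The model induced by a measurable function $O$ of the observation is also differentiable in quadratic mean, with score $\mathbf E(\dot\ell\mid O)$.

**(F2)** The alternatives $h/\sqrt n$ are contiguous to the null. Under them, the normalized sum of a centered square-integrable vector $\boldsymbol\psi$ converges to $\mathcal N(h\mathbf E\boldsymbol\psi\dot\ell,\ \mathbf E\boldsymbol\psi\boldsymbol\psi^\top)$.

**(F3)** Tests of asymptotic level $\alpha$ have asymptotic power at most $\Phi(|h|(\mathbf E\dot\ell^2)^{1/2}-z_\alpha)$ at these alternatives.

Our examples have $p=0$ and an isolated target, and they start from linearly dependent unit vectors. The following observation makes them nonsingular.

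**(F4)** Replace $x_u$ by $\sqrt{1-\eta}\,x_u+\sqrt\eta\,\zeta_u$, where the $\zeta_u$ are new orthonormal directions, and let $\eta\to0$. Then $J_u$ is lower semicontinuous, because $1-|Px_u|^2=\inf_c|x_u-\sum_{w\in S}c_wx_w|^2$ is an infimum of continuous functions. If any $k$ of the original vectors are linearly independent, then $G_{k,u}$ is continuous. Indeed, the functions $R_Tx_w$ with $w\in T$ and $|T|\le k$ then form a continuously varying basis of $\mathcal L_k$. In particular, $G_u=G_{1,u}$ is always continuous.

### A.1 Proof of Lemma 1

The square roots of the logistic function and of its complement are smooth and Lipschitz. By dominated convergence, the full-data model (2) is differentiable in quadratic mean, with score $\xi f(Y^{(u)})$. By (F1), the observed score is $\dot\ell=\xi\,\mathbf E(f(Y^{(u)})\mid O)$, and (F3) gives the power bound.

Let $f_1,f_2,\dots$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $\sum f_j^2=1$. Mehler's formula, applied within each pattern, gives
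$$\mathcal I_u=\mathbf E\Big[\xi^2\sum_{j\ge1}f_j^2|Px_u|^{2j}\Big].$$
Since $\mathbf E\xi^2=1$ and $|Px_u|\le1$, Jensen's inequality yields
$$\sum_{j\ge1}f_j^2J_u^j\le\mathcal I_u\le J_u.\tag{3}$$
This proves (a).

Under $\mathbf P_0$ the influence functions in (1) are $ZR(R^{(v)}-\theta)$. They are linearly independent, because the variables are, and because for each variable the functions $R(R^{(v)}-\theta)$ are. By (F2), $A_n''$ has a noncentral chi-squared limit, and $\lambda_u$ is the squared norm of the projection of $\dot\ell$ onto their span.

Each $\psi$ is linear in the data given the pattern, and Gaussian regressions are linear. Hence $\mathbf E\psi\dot\ell=\rho\,\mathbf E[\psi\xi Y^{(u)}]$. Projecting only onto the functions with $v=q$ therefore gives the squared norm $\rho^2G_u$, so $\lambda_u\ge\rho^2G_u$.

Suppose now that the target is isolated. Each function with $v\ne q$ either does not involve $R^{(q)}$, or contains the independent centered factor $Y^{(q)}$. In both cases it is orthogonal to $\xi Y^{(u)}$ and to the functions with $v=q$. Equality follows. ∎

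### A.2 Proof of Theorem 1

Let $W$ be the orthogonal complement of $V_0$. If the target is isolated, remove the direction $x_q$ from $W$ as well. The space $W$ is invariant under $P$. Let $x_u'$ be the projection of $x_u$ onto $W$, put $\omega=\theta/(1-\theta)$, and define on $W$
$$B=\omega\sum_{u=1}^dx_u'x_u'^\top,\qquad N=(I+B)^{-1},\qquad Q=\mathbf E\big[\xi^2P|_W\big].$$

For $a\in W$ and $F=y+\sum_wb_wR^{(w)}x_w$ with $y\in V_0$, we have
$$\mathbf E|a-F|^2=\Big|a-y-\theta\sum_wb_wx_w\Big|^2+\theta(1-\theta)|b|^2.\tag{4}$$
This is the ridge identity of Ayme et al. (2023). Minimizing over $y$ and putting $c=\theta b$ gives
$$\min_F\mathbf E|a-F|^2=\min_c\Big\{\Big|a-\sum_wc_wx_w'\Big|^2+\frac{|c|^2}{\omega}\Big\}=a^\top Na.$$
Since $x_u-x_u'\in V_0$, it follows that
$$1-G_u=x_u'^\top Nx_u',\qquad 1-J_u=x_u'^\top(I-Q)x_u'.\tag{5}$$

Every such $F$ lies in the range of $P$ and is independent of $\xi$. Hence
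$$\mathbf E|a-F|^2=\mathbf E\big[\xi^2|a-F|^2\big]\ge a^\top(I-Q)a.$$
As $Q\preceq I$, the matrix $\Delta=N-(I-Q)$ satisfies $0\preceq\Delta\preceq N$.

The rank of $P|_W$ is $|S|$ for an isolated target and $|S|+R^{(q)}$ otherwise. Since $\mathbf E[\xi^2R^{(q)}]=1-\theta$, both cases give
$$\operatorname{tr}Q=\omega d(1-\theta+\delta).$$
By (5), $\operatorname{tr}(I-N)=\operatorname{tr}(BN)=\omega d(1-\bar G)$. Also $\operatorname{tr}B\le\omega d$. Therefore
$$\operatorname{tr}\Delta=\omega d(\bar G-\theta+\delta),\qquad \operatorname{tr}(B\Delta)=\omega d(\bar J-\bar G),$$
$$\operatorname{tr}(B\Delta B)\le\operatorname{tr}(BNB)=\operatorname{tr}B-\operatorname{tr}(BN)\le\omega d\,\bar G.$$
The Cauchy–Schwarz inequality $(\operatorname{tr}B\Delta)^2\le\operatorname{tr}\Delta\cdot\operatorname{tr}(B\Delta B)$ now gives $(\bar J-\bar G)^2\le\bar G(\bar G-\theta+\delta)$. Using $\delta\le\theta$ and $\bar J\le1$, we obtain
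$$\bar J^2\le\bar G(2\bar J-\theta+\delta)\le\bar G\bar J(2-\theta+\delta).$$
Lemma 1 completes the proof. ∎

In the setting of Remark 2, the influence functions with $v=q$ are unchanged, so the inequalities of Lemma 1 still hold. The last term of (4) is replaced by a quantity that is at most $\kappa\theta(1-\theta)|b|^2$. Repeat the proof with $\omega/\kappa$ in place of $\omega$, and let (5) define $G_u$. This gives a lower bound for the original $G_u$, and $0\preceq\Delta\preceq N$ still holds. The only other change is that $1-\theta+\delta$ is multiplied by $\kappa$.

### A.3 Proof of Theorem 2

Let $D=2r+1$ and $d=\lceil(D+D^{2/3})/\theta\rceil$. In $\mathbb R^D$, take
$$x_u=D^{-1/2}\Big(1,\ \big(\sqrt2\cos\tfrac{2\pi ju}{d},\ \sqrt2\sin\tfrac{2\pi ju}{d}\big)_{j=1}^r\Big),\qquad u=1,\dots,d.$$
These are unit vectors with $\sum_ux_ux_u^\top=(d/D)I$. By (5), as $r\to\infty$,
$$G_u=1-\frac1{1+\omega d/D}\longrightarrow\frac1{2-\theta}.$$

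A nonzero trigonometric polynomial of degree at most $r$ has at most $2r$ zeros in a period, so any $D$ of the vectors form a basis. Hence $J_u\ge\mathbf P(|S|\ge D)$, and this tends to 1 by Chebyshev's inequality. Apply (F4), then (3) and Lemma 1(b). ∎

### A.4 Proof of Lemma 2

We begin with an observation. Suppose that $|T|\le k$, that $F$ depends only on $S\cap T$, and that $F(S)\in V_{S\cap T}$. Möbius inversion gives
$$F=\sum_{U\subseteq T}R_U\,y_U,\qquad y_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F(U')\in V_U,$$
so $F\in\mathcal L_k$. Taking $F=Px_u$ shows that $G_{k,u}=J_u$ for $k\ge d$. Together with Lemma 1, this proves (c).

For (a), associate with each square-integrable $\psi$ the random vector $F_\psi\in V_{\{1,\dots,d\}}$ defined by
$$\langle F_\psi,x_w\rangle=\mathbf E\big(\xi\psi Y^{(w)}\mid S\big),\qquad w\le d.$$
This map is linear, and Bessel's inequality, conditionally on $S$, gives $\mathbf E|F_\psi|^2\le\mathbf E\psi^2$.

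Let $\psi$ depend on at most $k+1$ columns. If the target is not among them, then $F_\psi=0$. Otherwise let $T$ be the set of the other columns. Then $F_\psi$ depends only on $S\cap T$. A linear combination of the controls that is orthogonal to $V_{S\cap T}$ is independent of $\xi\psi$ given $S$, by normality. So $F_\psi\in V_{S\cap T}$, and the observation gives $F_\psi\in\mathcal L_k$.

Every linear combination $\psi$ of the coordinates of $\boldsymbol\psi$ therefore satisfies
$$|\mathbf E\psi\dot\ell|=|\mathbf E\langle F_\psi,x_u\rangle|\le(G_{k,u}\,\mathbf E\psi^2)^{1/2}.$$
Thus the shift in (F2) has Mahalanobis length at most $|h|\sqrt{G_{k,u}}$. The test $H$ has asymptotic level at most $\alpha+\varepsilon$. By the Neyman–Pearson lemma, its limiting power is at most $\Phi(|h|\sqrt{G_{k,u}}-z_{\alpha+\varepsilon})$. By (F3), the expectation of $|\varphi_n-H|$ under (2) is asymptotically at most $\Phi(|h|-z_\varepsilon)$. Letting $\varepsilon\to0$ proves (a).

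For (b), expansion (1) applies with $R=R_T$. The functions $R_T(R^{(q)}-c_T)$ are linearly independent on $\{0,1\}^q$ for any constants $c_T$, as the coefficient of $R^{(q)}$ shows. The limiting covariance matrix is therefore nonsingular, and the null limit follows. Under $\mathbf P_0$ the influence functions span $\xi\mathcal L_k$, so (F2) gives the noncentrality. ∎

### A.5 Proof of Lemma 3

Write $\|F\|^2=\mathbf E|F|^2$. Since $I-M_S=K_SM_S/\mu$, the ridge predictor of $x_u$ is
$$F=(I-M_S)x_u=\sum_wR^{(w)}b_wx_w,\qquad b_w=\mu^{-1}x_w^\top M_{S\cup\{w\}}x_u.$$
The coefficient $b_w$ does not depend on $R^{(w)}$. Put $\beta^2=\theta\sum_w\mathbf Eb_w^2$. The identity $(I-M_S)^2+M_SK_SM_S/\mu=I-M_S$ gives
$$\|F\|^2+\mu\beta^2=\gamma_u=\langle x_u,\mathbf EF\rangle.\tag{6}$$

Expand functions of the indicators in the orthonormal basis
$$\chi_T=\prod_{w\in T}\frac{R^{(w)}-\theta}{\sqrt{\theta(1-\theta)}},$$
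and denote the coefficients by hats. Let $\mathcal U$ multiply the coefficient of $\chi_T$ by $(1-|T|/k)_+$. Then $\mathcal U$ is a contraction, and $\mathcal Ub_w$ has degree at most $k-1$. Hence
$$\tilde F=\sum_wR^{(w)}(\mathcal Ub_w)x_w\in\mathcal L_k,\qquad \mathbf E\tilde F=\mathbf EF.$$

Write $R^{(w)}=\theta+\sqrt{\theta(1-\theta)}\,\chi_{\{w\}}$. The second term raises the degree of each term of $b_w$ by one, so
$$\tilde F-\mathcal UF=\frac{\sqrt{\theta(1-\theta)}}{k}\sum_{1\le|T|\le k}\chi_T\sum_{w\in T}\hat b_w(T\setminus\{w\})\,x_w.$$
Each inner sum involves at most $k$ unit vectors. By Cauchy–Schwarz and Parseval, $\|\tilde F-\mathcal UF\|^2\le\beta^2/k$. With (6), this gives
$$\|\tilde F\|^2\le\big(\|F\|+\beta/\sqrt k\big)^2\le\Big(1+\frac1{k\mu}\Big)\gamma_u.$$
The lemma follows from $G_{k,u}\ge\langle x_u,\mathbf E\tilde F\rangle^2/\|\tilde F\|^2$. ∎

### A.6 Proof of Lemma 4

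We reveal the observed columns one at a time and follow the residual covariance, as in analyses of randomly pivoted Cholesky factorization (Chen et al., 2022). The exact projection gains appreciably over ridge regression only along the small eigenvalues of $K_S$. A convex potential will weigh this gain against the number of such eigenvalues.

Work in $V_{\{1,\dots,d\}}$, and let $P_S$ be the projection onto $V_S$. Put $s_u(S)=x_u^\top M_Sx_u$. This number lies in $(0,1]$, decreases as $S$ grows, and is at most $\mu$ when $u\in S$. Also $\gamma_u\le J_u$ and $\theta\le J_u$.

Give the columns independent exponential arrival times of rate $\tau$, and let $S_t$ be the set that has arrived by time $t$. We may take $S=S_1$. Let $\sigma_u$ be the value of $s_u$ just before $u$ arrives, and put
$$\Gamma=\mathbf E\sum_{u\in S}(1-\sigma_u).$$
For $u\in S$ we have $\sigma_u\ge s_u(S\setminus\{u\})$, and the latter quantity is independent of $R^{(u)}$. Hence
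$$\Gamma\le\theta\sum_u\mathbf E\big[1-s_u(S\setminus\{u\})\big]\le\theta d\,\bar\gamma\le\tau d\,\bar J.\tag{7}$$

*Step 1: the potential.* For $0\le t\le1$ and $y\ge0$, let
$$g_t(y)=\max\{ty,\ l_t(y)\},\qquad l_t(y)=e^t(1-t+ty)-1.$$
Each $g_t$ is nonnegative, nondecreasing and convex, with $g_t(0)=0$. Moreover $g_0=0$ and $g_1(y)=\max\{y,ey-1\}$. Direct computation gives
$$y(1+l_t(y))-\partial_tl_t(y)=te^t(y-1)^2\ge0.$$
Considering the two branches, we get, for each $y$ and almost every $t$,
$$\partial_tg_t(y)-y\,g_t(y)\le y.\tag{8}$$

For a set $S$, define
$$C_S=\frac{\tau}{1+\mu}\sum_{u\notin S}r_ur_u^\top,\qquad r_u=M_S^{1/2}x_u.$$
Fix $w\notin S$. By the Sherman–Morrison formula, $M_{S\cup\{w\}}=M_S^{1/2}A^2M_S^{1/2}$, where $A$ is the positive contraction with
$$A^2=I-\frac{r_wr_w^\top}{\mu+s_w(S)}.$$
The new vectors $r_u$ thus have the same Gram matrix as the vectors $Ar_u$. The term $u=w$ is dropped, so the ordered eigenvalues of $C_{S\cup\{w\}}$ are at most those of $AC_SA$.

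We use Jensen's trace inequality (Brown and Kosaki, 1990),
$$\operatorname{tr}g_t(AC_SA)\le\operatorname{tr}\big(A\,g_t(C_S)A\big).$$
To check it, take a unit eigenvector $z$ of $AC_SA$. Convexity, $g_t(0)=0$ and $|Az|\le1$ give $g_t(\langle Az,C_SAz\rangle)\le\langle Az,g_t(C_S)Az\rangle$, and we sum over an eigenbasis. Since $s_w(S)\le1$, it follows that
$$\operatorname{tr}g_t(C_{S\cup\{w\}})\le\operatorname{tr}g_t(C_S)-\frac{r_w^\top g_t(C_S)r_w}{1+\mu}.$$

Each $w\notin S_t$ arrives at rate $\tau$. Summing over $w$ and using (8), the Lipschitz function $t\mapsto\mathbf E\operatorname{tr}g_t(C_{S_t})$ has, almost everywhere, derivative at most
$$\mathbf E\operatorname{tr}\big[(\partial_tg_t)(C_{S_t})-C_{S_t}g_t(C_{S_t})\big]\le\mathbf E\operatorname{tr}C_{S_t}.$$
Integrating over $[0,1]$ gives
$$\mathbf E\operatorname{tr}g_1(C_S)\le\frac1{1+\mu}\sum_u\int_0^1\tau e^{-\tau t}\,\mathbf Es_u(S_t\setminus\{u\})\,dt=\frac{\mathbf E\sum_{u\in S}\sigma_u}{1+\mu}=\frac{\theta d-\Gamma}{1+\mu}.\tag{9}$$

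*Step 2: the number of small eigenvalues.* The matrix $K_S$ has $|S|$ positive eigenvalues $\kappa_i$, and their sum is $|S|$. Put $\nu_i=(\mu+\kappa_i)/(1+\mu)$, so that $\sum\nu_i=|S|$. The matrix determinant lemma, applied at each arrival, gives $\prod_i(\mu+\kappa_i)=\prod_{u\in S}(\mu+\sigma_u)$. Hence
$$\sum_i(\nu_i-1-\log\nu_i)=\sum_{u\in S}\log\frac{1+\mu}{\mu+\sigma_u}\le\Lambda\sum_{u\in S}(1-\sigma_u),$$
where the inequality follows from convexity in $\sigma_u\in[0,1]$.

Call $\kappa_i$ *small* if $\mu+\kappa_i\le\Lambda\mu$, that is, if $\nu_i\le\Lambda e^{-\Lambda}$. Let $\Pi$ be the projection onto the corresponding eigenvectors. Every term on the left is nonnegative, and each small eigenvalue contributes at least $\Lambda-\log\Lambda-1>0$. Therefore
$$\mathbf E\operatorname{tr}\Pi\le c_\Lambda\Gamma,\qquad c_\Lambda=\frac{\Lambda}{\Lambda-\log\Lambda-1}.\tag{10}$$

*Step 3: the loss.* Put $L=\bar J-\bar\gamma$. Since $g_1(C_S)\succeq C_S$ and $g_1(C_S)\succeq eC_S-I$, we have
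$$\operatorname{tr}g_1(C_S)\ge\operatorname{tr}C_S+(e-1)\operatorname{tr}(C_S\Pi)-\operatorname{tr}\Pi.\tag{11}$$
The matrix $M_S$ is the identity on $V_S^\perp$, and it is at most $1/\Lambda$ on the range of $P_S-\Pi$. Thus
$$M_S^{1/2}\Pi M_S^{1/2}\succeq M_S-(I-P_S)-P_S/\Lambda.$$
Each vector $r_u$ omitted from $C_S$ has $|r_u|^2\le\mu$. It follows that
$$\frac{1+\mu}{\tau d}\,\mathbf E\operatorname{tr}C_S\ge1-\bar\gamma-\mu\theta,\qquad \frac{1+\mu}{\tau d}\,\mathbf E\operatorname{tr}(C_S\Pi)\ge L-\frac{\bar J}{\Lambda}-\mu\theta.$$
Inserting these bounds, (9) and (10) into (11) gives
$$1-\bar J+eL\le\frac\theta\tau+\big((1+\mu)c_\Lambda-1\big)\frac{\Gamma}{\tau d}+\frac{(e-1)\bar J}{\Lambda}+e\mu\theta.$$
By (7), $\theta\le\bar J$ and $\mu\le1/\Lambda$, the last three terms are at most an absolute constant times $\bar J\log\Lambda/\Lambda$. Finally, $\bar J\le1$ and $\theta\le\tau$ imply $\bar J-1+\theta/\tau\le\bar J\theta/\tau$. Hence
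$$L\le\Big(\frac{\theta}{e\tau}+c_0\frac{\log\Lambda}{\Lambda}\Big)\bar J.\qquad∎$$

### A.7 Proofs of Theorem 3 and Corollary 1

The lower bound follows from Lemmas 3 and 4 with $\mu=k^{-1/2}$. For the finitely many $k$ with $\Lambda<2$, take $\varepsilon_k=1$.

For the upper bound we use groups of almost equal variables. Their tiny differences determine the groups that are entirely missing, but a larger perturbation hides this from any $k$ columns.

Fix $k$ and $m\le1/\theta$. For large $r$, put
$$D=r+1+k,\qquad d=\lceil(r+r^{2/3})/\theta\rceil,$$
so that $d\ge\max\{rm,D\}$. Give each $u\le d$ a label $j(u)\in\{0,1,\dots,r\}$, using each nonzero label exactly $m$ times.

In $\mathbb R^D=\mathbb R^k\oplus\mathbb R^{r+1}$, let $z_0,\dots,z_r$ be the standard basis of the second summand. Put
$$a_u=(1,u,\dots,u^{k-1})\in\mathbb R^k,\qquad b_u=(u^k,\dots,u^{D-1})\in\mathbb R^{r+1},$$
$$y_u=z_{j(u)}+\varepsilon a_u+\varepsilon^2b_u,\qquad x_u=y_u/|y_u|.$$

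The determinant of any $D$ of the vectors $y_u$ is a polynomial in $\varepsilon$. Its coefficient of $\varepsilon^{k+2(r+1)}$ is a nonzero Vandermonde determinant. For all small $\varepsilon>0$, any $D$ of the vectors therefore form a basis, and
$$\bar J\ge\mathbf P(|S|\ge D).\tag{12}$$
The right side tends to 1 as $r\to\infty$.

Now keep $r$ fixed and let $\varepsilon\to0$. For $|T|\le k$, choose one representative $u\in T$ of each label that occurs in $T$. A basis of $V_T$ consists of the vectors $y_u$ for the representatives, together with $(y_w-y_u)/\varepsilon$ for the other $w\in T$ with the same label as $u$.

These vectors converge to $z_{j(u)}$ and $a_w-a_u$, respectively. The limits are linearly independent, because any $k$ of the $a_w$ are. The monomials $R_T$ are linearly independent too. Hence $\mathcal L_k$ has a basis that converges to a basis of a space $\mathcal L_k^0$, and the distance from $x_u$ to $\mathcal L_k$ converges to the distance from $z_{j(u)}$ to $\mathcal L_k^0$.

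In an element $F\in\mathcal L_k^0$, the direction $z_j$ appears only with monomials $R_T$ for which $T$ contains a variable with label $j$. So $\langle F,z_j\rangle=0$ whenever all variables with that label are missing. For $j\ne0$ this gives $\mathbf E|z_j-F|^2\ge(1-\theta)^m$. Consequently,
$$\lim_{\varepsilon\to0}\bar G_k\le1-\frac{rm}{d}(1-\theta)^m.\tag{13}$$

We have $rm/d\to m\theta$. Choose $r$ large and then $\varepsilon$ small, and apply (F4). Inequalities (12) and (13) give the upper bound. ∎

For the corollary, $\operatorname{eff}_k(\theta)$ is nondecreasing in $k$, so the limits exist. If $\theta=1-e^{-1/m}$, then $\tau=1/m$ and $m\theta\le1$, and the two bounds of Theorem 3 have the common limit $1-m\theta/e$.

The value $1/2$ follows from $\operatorname{eff}_1(\theta)=1/(2-\theta)$. Since $\theta\le\tau$, the lower bound in Theorem 3 is at least $1-1/e-\varepsilon_k$ for every $\theta$. At $\theta=1/m$ the upper bound is $1-(1-1/m)^m$, which tends to $1-1/e$ as $m\to\infty$. ∎
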